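\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{A Short Proof of False Discovery Rate Control in\\ High Dimensional Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genome-wide mediation studies test a composite null hypothesis for each of many candidate mediators. The MLFDR procedure of Roy and Zhang fits a Gaussian mixture to the regression coefficients and thresholds the estimated local false discovery rates. Their main theorem states that it controls the false discovery rate asymptotically if the fitted likelihood is at least the true one. The original proof uses concentration inequalities, covering numbers, Hellinger and Wasserstein bounds, and uniform convergence of empirical processes. We replace these by a weak law of large numbers and one compactness argument. The new proof needs no relation between the number of mediators and the sample size, no sub-Gaussian exposure, and no bound on the parameter space. It also shows that the false discovery proportion converges in probability to the smaller of the nominal level and the proportion of nulls.
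\end{abstract}

\section{Introduction}

Mediation analysis asks whether an exposure acts on an outcome through an intermediate variable. In an epigenetic study the question is posed for thousands of methylation sites at once, and the reported sites should come with a bound on the false discovery rate (FDR).

In the regression formulation of \citet{baron}, the $i$th pathway has an exposure--mediator coefficient $\alpha_i$ and a mediator--outcome coefficient $\beta_i$. The null hypothesis $H_{0,i}:\alpha_i\beta_i=0$ is composite, since either coefficient or both may vanish. \citet{dai} and \citet{liu} calibrate p-values by estimating how often each case occurs. \citet{roy} instead fit a four-component Gaussian mixture to the estimated coefficients. They compute each local FDR, the posterior probability of the null \citep{efron}, and apply the step-up rule of \citet{sun}. Their main result, Theorem~2, is that this procedure, called MLFDR, controls the FDR asymptotically.

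Their proof rests on six lemmas. Two treat the sampling variances and the counting processes. The other four lead from a covering number to a Hellinger bound, then to Wasserstein consistency through \citet{ho}, and then to consistency of the local FDRs. Three further lemmas of \citet{cao} handle the random threshold. This note makes three contributions.

\begin{enumerate}
\item We prove the theorem from two elementary lemmas and textbook facts on weak convergence. The oracle result is a special case of the same argument.
\item We remove the growth condition on the number of mediators, the sub-Gaussian assumption, and the boundedness of the parameter space used in the original proof.
\item We identify the limit of the false discovery proportion.
\end{enumerate}

Section~\ref{overview} explains the idea. Section~\ref{methods} sets up the model and the procedure, and Section~\ref{theory} states the theorems. Section~\ref{supp} contains all proofs.

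The ingredients are classical. The likelihood step is the consistency argument of \citet{wald}, with the compactification of \citet{kiefer}; see \citet{chen} for a survey. We run it along subsequences on a fixed sample path, in the manner of \citet{jewell}. Identifying a Gaussian mixture from its tails goes back to \citet{teicher}, and studying the FDR through limiting empirical distributions follows \citet{storey}. The closest general results on plug-in step-up rules are those of \citet{cao} and \citet{marandon}. The former assume convergence of the counting processes and consistency of the estimated local FDRs. The latter assume i.i.d.\ data, a consistent estimator and finite Vapnik--Chervonenkis dimensions. We use neither result. Our simplification is to let the data, the estimator and the threshold converge along the same subsequence, so that no bound has to be uniform in the parameter or in the threshold.

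\section{Method Overview}\label{overview}

MLFDR satisfies two inequalities. The fitted likelihood is at least the true likelihood, and the estimated local FDRs of the rejected hypotheses average at most the level $\alpha$. We pass to the limit in both.

Along a subsequence, the empirical distribution of the data converges, the estimator tends to some $\Theta^*$, and the threshold tends to some $t$. The first inequality then says that $\Theta^*$ has zero Kullback--Leibler divergence from the truth, so it is the truth. The second says that the true local FDR has mean at most $\alpha$ given that it is at most $t$. By Bayes' rule, this mean is the limiting false discovery proportion. The value of $t$ never has to be determined.

\section{Methods}\label{methods}

\subsection{The Mediation Model}

We use the model of \citet{roy}. From $n$ subjects we observe an exposure vector $\bX\in\R^n$ and, for $i=1,\dots,m$, the vectors
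\[
\bM_i=\bX\alpha_i+\be_i,\qquad \bY_i=\bM_i\beta_i+\bX\gamma_i+\beps_i,
\]
where $\be_i\sim N(0,\sigma_{i,a}^2\mathbf I)$ and $\beps_i\sim N(0,\sigma_{i,b}^2\mathbf I)$. The state $\xi_i=(\mathbf 1\{\alpha_i\ne0\},\mathbf 1\{\beta_i\ne0\})$ equals $(j,k)$ with probability $\pi_{jk}$. Given $\xi_i=(j,k)$, the coefficients are independent, with
\[
\sqrt n\,\alpha_i\sim N(j\mu,j\kappa),\qquad \sqrt n\,\beta_i\sim N(k\theta,k\psi).
\]
The exposure, the triples $(\xi_i,\alpha_i,\beta_i)$ and the error vectors are mutually independent. (Roy and Zhang use independence across $i$ in their Lemmas~2 and~4.) Let $h_i=\mathbf 1\{\xi_i\ne(1,1)\}$ indicate that $H_{0,i}$ is true.

Put $u=(\mu,\kappa)$ and $v=(\theta,\psi)$. Both lie in $\mathcal U=\R\times[0,\infty)$, and neither is $0=(0,0)$, because they describe nonzero coefficients. The true parameter $\Theta=(\boldsymbol\pi,u,v)$ is a fixed point of $\mathcal T=\Delta\times\mathcal U^2$, where $\Delta$ is the closed simplex of four weights.

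With $\bP=\mathbf I-\bX\bX'/\|\bX\|^2$, the scaled least squares estimates and their sampling variances are
\[
z_i=\sqrt n\left(\frac{\bX'\bM_i}{\|\bX\|^2},\ \frac{\bM_i'\bP\bY_i}{\|\bP\bM_i\|^2}\right),\qquad
s_i=\left(\frac{n\sigma_{i,a}^2}{\|\bX\|^2},\ \frac{n\sigma_{i,b}^2}{\|\bP\bM_i\|^2}\right).
\]
When $\bX=0$, the procedures below may be defined arbitrarily.

\subsection{Step-Up Procedure Based on Local FDR}

For $w=(w_1,w_2)\in\mathcal U$, $x\in\R$ and $y>0$, let
\[
g_w(x;y)=\Big(1+\frac{w_2}{y}\Big)^{-1/2}\exp\Big\{-\frac{(x-w_1)^2}{2(y+w_2)}\Big\}\in(0,1].
\]
This is the $N(w_1,y+w_2)$ density multiplied by $\sqrt{2\pi y}$. For $s=(s_1,s_2)$ and $z=(a,b)$, set
\[
F_\Theta(s,z)=\sum_{j,k\in\{0,1\}}\pi_{jk}\,g_{ju}(a;s_1)\,g_{kv}(b;s_2),\qquad
\ell_\Theta(s,z)=1-\frac{\pi_{11}\,g_u(a;s_1)\,g_v(b;s_2)}{F_\Theta(s,z)}.
\]
The mixture density fitted by MLFDR is $f_\Theta=F_\Theta/(2\pi\sqrt{s_1s_2})$, and $\ell_\Theta$ is its local FDR. The same formulas apply at every point of $\mathcal T$. We work with $F$ because it is bounded by $1$ and has the same likelihood ratios as $f$.

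Fix a level $\alpha\in(0,1)$. The false discovery proportion of a rejection set $A$ is
\[
\FDP(A)=\frac{\sum_{i\in A}h_i}{|A|\vee1}.
\]

\subsubsection*{Oracle Procedure}

Let $\ell_i=\ell_\Theta(s_i,z_i)$. Let $Q_m(t)$ be the average of those $\ell_i$ that are at most $t$, an empty average being $0$. The oracle rejects when $\ell_i\le\delta_m$, where
\[
\delta_m=\sup\{t\in(0,1):Q_m(t)\le\alpha\}.
\]
For a possibly random threshold $\delta$, write $\FDR_m(\delta)=\E\,\FDP(\{i:\ell_i\le\delta\})$.

\subsubsection*{Adaptive Procedure}

Given an estimator $\hat\Theta\in\mathcal T$, let $\hat\ell_i=\ell_{\hat\Theta}(s_i,z_i)$, and define $\hat Q_m$ and $\hat\delta_m$ from the $\hat\ell_i$ in the same way. Let $q_r$ be the average of the $r$ smallest $\hat\ell_i$, with $q_0=0$, and let $\hat k=\max\{r\le m:q_r\le\alpha\}$. Three rejection sets occur in \citet{roy}:
\[
A_1=\{\text{indices of the $\hat k$ smallest }\hat\ell_i\},\qquad
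A_2=\{i:\hat\ell_i\le\hat\delta_m\},\qquad
A_3=\{i:\ell_i\le\hat\delta_m\}.
\]
Ties in $A_1$ are broken arbitrarily. Their algorithm returns $A_1$, their threshold rule is $A_2$, and the quantity $\FDR_m(\hat\delta_m)$ in their Theorem~2 is $\E\,\FDP(A_3)$. These sets can differ, and we treat all three.

\section{Theoretical Properties}\label{theory}

Define the limiting variances
\[
\tau_i=\big(\sigma_{i,a}^2/\E X^2,\ \sigma_{i,b}^2/\sigma_{i,a}^2\big).
\]
These are the quantities $(\sigma_{i1,0}^2,\sigma_{i2,0}^2)$ of \citet{roy}, since $\E X^2\,\E M_i^2-(\E XM_i)^2=\sigma_{i,a}^2\E X^2$ for each value of $\alpha_i$. We keep their numbering of the assumptions.

\medskip\noindent
\textbf{(A1) Approximate maximum likelihood.} As in \citet{deb}, the estimator satisfies $\prod_{i=1}^m f_{\hat\Theta}(s_i,z_i)\ge\prod_{i=1}^m f_\Theta(s_i,z_i)$.

\medskip\noindent
\textbf{(A2) Independent samples.} The entries of $\bX$ are independent copies of a variable $X$.

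\medskip\noindent
\textbf{(A4) Bounded variances.} All $\tau_i$ lie in $[c,C]^2$ for constants $0<c<C<\infty$. In particular, $0<\E X^2<\infty$.

\medskip\noindent
\textbf{(A5$'$) Presence of signal.} $\pi_{11}>0$.

\medskip
Their sub-Gaussian assumption (A3) is not needed. Their (A5) requires the limiting marginal FDR, the ratio of expected false rejections to expected rejections, to be below $\alpha$ at some threshold. If $\pi_{11}=0$, this ratio equals $1$ wherever it is defined. Hence (A5) implies (A5$'$), and the next two theorems contain their Theorems~1 and~2. Their condition $m=o(e^{kn})$ is dropped.

\begin{theorem}\label{thm1}
Assume \textbf{(A2)}, \textbf{(A4)} and \textbf{(A5$'$)}, and let $m,n\to\infty$ at any relative rate. Then $\FDP(\{i:\ell_i\le\delta_m\})\to\min\{\alpha,1-\pi_{11}\}$ in probability. In particular,
\[
\limsup\FDR_m(\delta_m)\le\alpha.
\]
\end{theorem}

\begin{theorem}\label{thm2}
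Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(A4)} and \textbf{(A5$'$)}, and let $m,n\to\infty$ at any relative rate. Then for each $A\in\{A_1,A_2,A_3\}$,
\[
\FDP(A)\to\min\{\alpha,1-\pi_{11}\}\quad\text{in probability}.
\]
In particular, $\limsup\E\,\FDP(A)\le\alpha$ for each of these sets, and $\limsup\FDR_m(\hat\delta_m)\le\alpha$.
\end{theorem}

\section{Supplementary Materials}\label{supp}

\subsection{Properties of the Step-Up Procedure}

\begin{proposition}\label{stepup}
For any values $\hat\ell_1,\dots,\hat\ell_m\in[0,1]$,
\[
\hat\delta_m\ge\alpha,\qquad
\{i:\hat\ell_i<\hat\delta_m\}\subseteq A_1\subseteq A_2,\qquad
0\le\min\{\alpha,q_m\}-q_{\hat k}\le\frac1{\hat k+1}.
\]
\end{proposition}

\begin{proof}
The averages $q_r$ are nondecreasing, so $\hat Q_m(t)\le\alpha$ exactly when at most $\hat k$ of the $\hat\ell_i$ are $\le t$. If $\hat k=m$, then $\hat\delta_m=1$ and the claims are clear. Otherwise $\hat\delta_m$ is the $(\hat k+1)$th smallest value, which is at least $q_{\hat k+1}>\alpha$. This gives the first two claims. The third follows from $q_m>\alpha$ and $q_{\hat k}\le\alpha<q_{\hat k+1}\le q_{\hat k}+1/(\hat k+1)$.
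\end{proof}

\subsection{Theory}

Write $\Rightarrow$ for convergence in distribution. We use two standard consequences of $U_m\Rightarrow U$ \citep[Sections~2--3]{billingsley}.
\begin{itemize}
\item[(W1)] If $\varphi$ is measurable and almost surely continuous at $U$, and $\E\varphi(U_m)^2=O(1)$, then $\E\varphi(U_m)\to\E\varphi(U)$ and the limit is finite.
\item[(W2)] If $\varphi$ is continuous with values in $[-\infty,0]$, then $\limsup\E\varphi(U_m)\le\E\varphi(U)$. This is Fatou's lemma.
\end{itemize}

Let $\mathcal U\cup\{\infty\}$ be the one-point compactification of $\mathcal U$, and put $g_\infty=0$. If $w\to\infty$ while $(x,y)$ converges in $\R\times(0,\infty)$, then $g_w(x;y)\to0$. Indeed, the first factor of $g_w$ vanishes when $w_2\to\infty$, and the second vanishes when $w_2$ is bounded and $|w_1|\to\infty$. So $F$ extends to the compact metrizable space
\[
\overline{\mathcal T}=\Delta\times(\mathcal U\cup\{\infty\})^2
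\]
as a $[0,1]$-valued function, jointly continuous in the parameter and $(s,z)$. For every $\Theta^*\in\overline{\mathcal T}$ we have $\int f_{\Theta^*}(s,z)\,dz\le1$.

\begin{lemma}\label{gauss}
Let $0<\pi_{11}<1$ and fix $s\in(0,\infty)^2$.
\begin{itemize}
\item[(a)] If $\Theta^*\in\overline{\mathcal T}$ and $F_{\Theta^*}(s,\cdot)=F_\Theta(s,\cdot)$, then $\Theta^*=\Theta$.
\item[(b)] The function $\ell_\Theta(s,\cdot)$ has infimum $0$, and its level sets have Lebesgue measure zero.
\end{itemize}
\end{lemma}

\begin{proof}
We suppress $s$.

(a) For distinct $w,w'\in\mathcal U$, the function $\log(g_w/g_{w'})$ is a nonconstant polynomial. Among finitely many $g_w$, one therefore dominates all the others at $+\infty$. So the $g_w$ are linearly independent, and hence so are the products $g_w(a)g_{w'}(b)$. The product $g_u(a)g_v(b)$ has coefficient $\pi_{11}>0$ in $F_\Theta$, and must occur in $F_{\Theta^*}$. Since $u,v\ne0$, it can only be the $(1,1)$ term. Thus $(u^*,v^*)=(u,v)$, and comparing the four coefficients gives $\boldsymbol\pi^*=\boldsymbol\pi$.

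(b) With $r_1=g_0(a)/g_u(a)$ and $r_2=g_0(b)/g_v(b)$,
\[
\frac{\ell_\Theta}{1-\ell_\Theta}=\frac{\pi_{01}r_1+\pi_{10}r_2+\pi_{00}r_1r_2}{\pi_{11}}.
\]
Each $\log r_j$ is a nonconstant concave polynomial of degree at most two. So $r_j$ has infimum $0$ and takes each value at most twice. The first fact gives $\inf\ell_\Theta=0$. Since $\pi_{11}<1$, the right side is strictly increasing in $r_1$ or strictly increasing in $r_2$. A level set therefore meets every horizontal line, or every vertical line, in at most two points. By Fubini's theorem it has measure zero.
\end{proof}

Regard $\bX$ as the first $n$ terms of an infinite i.i.d.\ sequence. Then $\|\bX\|^2/n\to\E X^2$ almost surely. By dominated convergence it suffices to prove the theorems conditionally on such a sequence, so from now on the exposure is fixed. The triples $W_i=(s_i,z_i,h_i)$ are then independent elements of $(0,\infty)^2\times\R^2\times\{0,1\}$. Let $\PP_m$ be their empirical distribution, and write $\PP_m\varphi=m^{-1}\sum_i\varphi(W_i)$.

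For a probability measure $\nu$ on $[c,C]^2$, define a limiting triple $W=(S,Z,H)$ as follows. Draw $S\sim\nu$ and $\xi\sim\boldsymbol\pi$ independently, and put $H=\mathbf 1\{\xi\ne(1,1)\}$. Given $S$ and $\xi=(j,k)$, let $Z$ have independent coordinates $N(j\mu,S_1+j\kappa)$ and $N(k\theta,S_2+k\psi)$. Then $Z$ has the positive density $f_\Theta(S,\cdot)$ given $S$, and Bayes' rule gives
\begin{equation}\label{bayes}
\Lambda:=\ell_\Theta(S,Z)=\E[H\mid S,Z].
\end{equation}

\begin{lemma}\label{lln}
Assume \textbf{(A4)} and \textbf{(A5$'$)}. Suppose that $m,n\to\infty$ and that the empirical distribution of $\tau_1,\dots,\tau_m$ converges weakly to $\nu$. If $\varphi$ is bounded and continuous, or if $\varphi=\log F_\Theta$, then $\E\varphi(W)$ is finite and $\PP_m\varphi\to\E\varphi(W)$ in probability.
\end{lemma}

\begin{proof}
Let $\eta_i=\sqrt n(\alpha_i,\beta_i)$. Since $\bP\bX=0$ and $\bP\bM_i=\bP\be_i$,
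\[
z_i=\eta_i+\big(\sqrt{s_{i1}}\,N_{i1},\ \sqrt{s_{i2}}\,N_{i2}\big),\qquad
s_i=\Big(\tau_{i1}\frac{n\E X^2}{\|\bX\|^2},\ \tau_{i2}\frac n{D_i}\Big),
\]
where
\[
N_{i1}=\frac{\bX'\be_i}{\sigma_{i,a}\|\bX\|},\qquad
N_{i2}=\frac{(\bP\be_i)'\beps_i}{\sigma_{i,b}\|\bP\be_i\|},\qquad
D_i=\frac{\|\bP\be_i\|^2}{\sigma_{i,a}^2}\sim\chi^2_{n-1}.
\]
Conditioning on $\be_i$ shows that $N_i=(N_{i1},N_{i2})$ is standard bivariate normal, and it is independent of $(\xi_i,\eta_i)$. So the law of $(\xi_i,\eta_i,N_i)$ does not depend on $i$, $m$ or $n$. Let $I$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Then $\tau_I$ is independent of $(\xi_I,\eta_I,N_I)$, we have $\tau_I\Rightarrow S$, and $s_I-\tau_I\to0$ in probability. Slutsky's lemma gives $W_I\Rightarrow W$.

Next, $\E\varphi(W_I)^2=O(1)$. This is clear for bounded $\varphi$. For $\log F_\Theta$, keeping only the $(1,1)$ term of $F_\Theta$ gives a constant $K=K(\Theta)$ with
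\[
0\le-\log F_\Theta(s,z)\le K(1+\|z\|^2)(1+1/s_1+1/s_2).
\]
Each positive or negative moment of $\chi^2_{n-1}/n$ is bounded for large $n$. The same then holds for each moment of $s_{Ij}$, $1/s_{Ij}$ and $\|z_I\|$, and the Cauchy--Schwarz inequality gives the claim.

By (W1), $\E[\PP_m\varphi]=\E\varphi(W_I)\to\E\varphi(W)$. By independence, $\operatorname{Var}(\PP_m\varphi)\le\E\varphi(W_I)^2/m\to0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
The choice $\hat\Theta=\Theta$ satisfies (A1), so Theorem~\ref{thm1} is a case of Theorem~\ref{thm2}. The statements about expectations follow from those in probability because $0\le\FDP\le1$. If $\pi_{11}=1$, there are no true nulls and $\FDP=0$. Assume therefore that $0<\pi_{11}<1$.

\medskip\noindent
\textbf{Step 1: Passing to a subsequence.}
Place the experiments for different $(m,n)$ on one probability space. It suffices to show that every subsequence has a further subsequence along which $\FDP(A)\to\min\{\alpha,1-\pi_{11}\}$ almost surely. Since $[c,C]^2$ is compact, we may assume that the empirical distribution of the $\tau_i$ converges to some $\nu$. Weak convergence is determined by countably many bounded continuous functions. So by Lemma~\ref{lln} and a diagonal extraction, we may assume that almost surely
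\begin{equation}\label{path}
\PP_m\to\operatorname{Law}(W)\ \text{weakly},\qquad \PP_m\log F_\Theta\to\E\log F_\Theta(S,Z)>-\infty.
\end{equation}

Fix an outcome at which \eqref{path} and (A1) hold. The data, $\hat\Theta$ and $\hat\delta_m$ are now deterministic. If $I$ is uniform on $\{1,\dots,m\}$, the first part of \eqref{path} says that $W_I\Rightarrow W$. We must identify every limit point of the numbers $\FDP(A)$. By compactness and Proposition~\ref{stepup}, it is enough to do so along subsequences on which
\[
\hat\Theta\to\Theta^*\in\overline{\mathcal T},\qquad\hat\delta_m\to t\in[\alpha,1].
\]

\medskip\noindent
\textbf{Step 2: The likelihood inequality in the limit.}
Apply (W2) to $(\hat\Theta,W_I)\Rightarrow(\Theta^*,W)$, and then use (A1) and \eqref{path}:
\[
\E\log F_{\Theta^*}(S,Z)\ \ge\ \limsup\PP_m\log F_{\hat\Theta}\ \ge\ \lim\PP_m\log F_\Theta\ =\ \E\log F_\Theta(S,Z).
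\]
So the ratio $L=F_{\Theta^*}(S,Z)/F_\Theta(S,Z)$ satisfies $\E\log L\ge0$. Also $\E L=\E\int f_{\Theta^*}(S,z)\,dz\le1$. Hence $\E[L-1-\log L]\le0$. The integrand is positive unless $L=1$, so $L=1$ almost surely. For some $s$, therefore, $F_{\Theta^*}(s,\cdot)=F_\Theta(s,\cdot)$ almost everywhere, and by continuity everywhere. Lemma~\ref{gauss}(a) gives $\Theta^*=\Theta$.

\medskip\noindent
\textbf{Step 3: The step-up inequality in the limit.}
The local FDR is jointly continuous in $(s,z)$ and the parameter in $\mathcal T$. Step~2 thus gives
\[
(\ell_I,\hat\ell_I,h_I,\hat\delta_m)\Rightarrow(\Lambda,\Lambda,H,t).
\]
By Lemma~\ref{gauss}(b), $\PP(\Lambda=t)=0$ and $\PP(\Lambda\le t)\ge\PP(\Lambda<\alpha)>0$. By Proposition~\ref{stepup}, each $A\in\{A_1,A_2,A_3\}$ satisfies
\[
\mathbf 1\{\max(\ell_I,\hat\ell_I)<\hat\delta_m\}\ \le\ \mathbf 1\{I\in A\}\ \le\ \mathbf 1\{\min(\ell_I,\hat\ell_I)\le\hat\delta_m\}.
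\]
Almost surely, both outer functions are continuous at $(\Lambda,\Lambda,H,t)$ and equal $\mathbf 1\{\Lambda\le t\}$ there. Multiply by $1$, $h_I$ or $\hat\ell_I$ and apply (W1):
\[
\frac{|A|}m\to\PP(\Lambda\le t),\qquad
\frac1m\sum_{i\in A}h_i\to\E\big[H\mathbf 1\{\Lambda\le t\}\big],\qquad
\frac1m\sum_{i\in A}\hat\ell_i\to\E\big[\Lambda\mathbf 1\{\Lambda\le t\}\big].
\]
The last two limits are equal by \eqref{bayes}, and none of the limits depends on the choice of $A$. Hence
\[
\lim\FDP(A)=\E[\Lambda\mid\Lambda\le t]=\lim\frac1{|A_1|}\sum_{i\in A_1}\hat\ell_i=\lim q_{\hat k}\le\alpha.
\]
Finally, $\hat k=|A_1|\to\infty$ and $q_m\to\E\Lambda=1-\pi_{11}$. The last claim of Proposition~\ref{stepup} then gives $\lim q_{\hat k}=\min\{\alpha,1-\pi_{11}\}$.
\end{proof}

\begin{rem}
Like the original theorems, ours concern the four-component model, take (A1) as a hypothesis on the estimator, and give no rate. It is enough that (A1) hold with probability tending to one. To see this, replace $\hat\Theta$ by $\Theta$ on the event where it fails.
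\end{rem}

\begin{rem}
Assumption (A5$'$) cannot be dropped. Suppose $\pi_{00}=1$. Take $\hat\pi_{11}=1$ and $\hat\kappa=\hat\psi=0$, and let $\hat\mu$ and $\hat\theta$ be the precision-weighted means of the two coordinates of the $z_i$. These means maximize the likelihood over a family that contains the true density, so (A1) holds. But every $\hat\ell_i$ is $0$, all hypotheses are rejected, and the FDR is $1$.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Baron and Kenny(1986)]{baron}
R.~M. Baron and D.~A. Kenny. The moderator--mediator variable distinction in social psychological research: conceptual, strategic, and statistical considerations. \emph{J. Pers. Soc. Psychol.}, 51:1173--1182, 1986.

\bibitem[Billingsley(1999)]{billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Cao et~al.(2022)]{cao}
H.~Cao, J.~Chen, and X.~Zhang. Optimal false discovery rate control for large scale multiple testing with auxiliary information. \emph{Ann. Statist.}, 50:807--857, 2022. arXiv:2103.15311.

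\bibitem[Chen(2017)]{chen}
J.~Chen. Consistency of the MLE under mixture models. \emph{Statist. Sci.}, 32:47--63, 2017. arXiv:1607.01251.

\bibitem[Dai et~al.(2022)]{dai}
J.~Y. Dai, J.~L. Stanford, and M.~LeBlanc. A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{J. Amer. Statist. Assoc.}, 117:198--213, 2022.

\bibitem[Deb et~al.(2022)]{deb}
N.~Deb, S.~Saha, A.~Guntuboyina, and B.~Sen. Two-component mixture model in the presence of covariates. \emph{J. Amer. Statist. Assoc.}, 117:1820--1834, 2022.

\bibitem[Efron et~al.(2001)]{efron}
B.~Efron, R.~Tibshirani, J.~D. Storey, and V.~Tusher. Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.}, 96:1151--1160, 2001.

\bibitem[Ho and Nguyen(2016)]{ho}
N.~Ho and X.~Nguyen. On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electron. J. Stat.}, 10:271--307, 2016.

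\bibitem[Jewell(1982)]{jewell}
N.~P. Jewell. Mixtures of exponential distributions. \emph{Ann. Statist.}, 10:479--484, 1982.

\bibitem[Kiefer and Wolfowitz(1956)]{kiefer}
J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem[Liu et~al.(2022)]{liu}
Z.~Liu, J.~Shen, R.~Barfield, J.~Schwartz, A.~A. Baccarelli, and X.~Lin. Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. \emph{J. Amer. Statist. Assoc.}, 117:67--81, 2022.

\bibitem[Marandon et~al.(2022)]{marandon}
A.~Marandon, T.~Rebafka, E.~Roquain, and N.~Sokolovska. False membership rate control in mixture models. arXiv:2203.02597, 2022.

\bibitem[Roy and Zhang(2024)]{roy}
A.~Roy and X.~Zhang. Powerful large scale inference in high dimensional mediation analysis. arXiv:2402.13933, 2024.

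\bibitem[Storey et~al.(2004)]{storey}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. Ser. B}, 66:187--205, 2004.

\bibitem[Sun and Cai(2007)]{sun}
W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 102:901--912, 2007.

\bibitem[Teicher(1963)]{teicher}
H.~Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34:1265--1269, 1963.

\bibitem[Wald(1949)]{wald}
A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.}, 20:595--601, 1949.

\end{thebibliography}

\end{document}
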